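# Cones over which conic programs can be solved in closed form

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active set method of Erdoğan and Iyengar solves programs with one second-order cone exactly, in a bounded number of closed-form steps. We determine which cones can replace the second-order cone in any method of this kind. A step may be an arithmetic operation, a sign test, a radical, an exponential, a logarithm or a trigonometric function. Among proper cones in $\mathbf R^n$, $n\ge4$, with $C^2$ boundary, only linear images of the second-order cone admit a finitely terminating method. This holds even when the number of equality constraints is fixed at any one value from $2$ to $n-2$. An arbitrary proper cone admits methods with a bounded number of steps, for all numbers of constraints, if and only if it is semialgebraic and is built from linear spaces, quadrics and an explicit list of varieties of degree three and four.

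## 1 Introduction

This paper studies the exact solution of the primal-dual pair of conic programs

$$
\begin{array}{rlcrl}
\min & c^Tx, &\qquad& \max & b^Ty,\\
\text{subject to} & Ax=b, && \text{subject to} & A^Ty+z=c,\\
& x\in K, &&& z\in K^*,
\end{array}\tag{1}
$$

where $A\in\mathbf R^{m\times n}$, the cone $K\subset\mathbf R^n$ is proper (closed, convex, pointed and solid), and $K^*$ is its dual. The cone is fixed and $(A,b,c)$ is the input.

When $K$ is the second-order cone $\mathcal Q=\{(x_0,\bar x):x_0\ge\|\bar x\|\}$, Alizadeh and Goldfarb [1] solve (1) by a formula with one square root. Erdoğan and Iyengar [8] build on this formula an active set method for $\mathcal Q$ together with $l$ linear inequalities, and bound its iteration count by $l2^l$. Interior point methods apply to many more cones, but in general they reach the optimum only in the limit. It is natural to ask how far the exact approach extends, particularly if exponentials and logarithms are allowed in the formulas.

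We show that it extends only a little. For $n\ge4$ and any fixed $2\le m\le n-2$, finite termination characterizes $\mathcal Q$, up to linear maps, among cones with $C^2$ boundary (Theorem 1). With no regularity assumption, we classify the cones that can be handled in a bounded number of steps for every $m$ (Theorem 2). A few of them are beyond the reach of square roots, such as the power cones with exponents $1/3$ and $1/4$. The lower bounds apply to every algorithm that uses the permitted operations. They concern exact solution and say nothing against fast approximation.

The closest earlier work is on the algebraic degree of optimization. Bajaj [3] used Galois theory to rule out solutions by radicals for geometric problems. Nie, Ranestad and Sturmfels [13] expressed the degree of semidefinite programming through conormal varieties, and Nie and Ranestad [12] computed the degrees of second-order and $p$-th order cone programs. These results treat particular cones given by polynomials. For transcendental equations, Rosenlicht [16] gave criteria that exclude closed forms in specific cases. One such case is the Lambert function [5], which arises when a line meets the exponential cone.

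To our knowledge, the converse problem of recovering the cone from the existence of a closed form has not been solved before. Two steps are needed. In Section 3 we prove that a closed-form optimal value is always algebraic, whatever the cone. In Section 4 we combine convexity with classical projective geometry to find all the varieties that can occur. Section 5 constructs the matching algorithm, Section 6 treats smooth cones, and Section 7 gives examples.

## 2 Formulation of the results

Let $\Omega_m$ be the open set of instances $\omega=(A,b,c)$ for which $A$ has rank $m$ and both programs in (1) are strictly feasible. Let $v(\omega)$ be the optimal value.

A *closed-form algorithm* is a computation tree over the reals, with arbitrary real constants. Each step either branches on the sign of a computed number or applies one of

$$+,\quad-,\quad\times,\quad\div,\quad\sqrt[k]{\cdot},\quad\exp,\quad\log,\quad\arctan,\quad\sin,\quad\cos .$$

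The arguments of $\sin$ and $\cos$ must lie in $[-\pi,\pi]$; other arguments can be reduced by a loop. We say that $K$ has a *finite algorithm for $m$* if some such tree returns $v(\omega)$ after finitely many steps for every $\omega\in\Omega_m$. The algorithm is *bounded* if the number of steps has a bound independent of $\omega$. The tree may depend on $K$ and $m$ in any way. The cases $m=0$ and $m=n$ are trivial.

**Remark 1** *The steps of [8] can be carried out in this model. Its singular value decompositions only supply orthonormal bases and pseudo-inverses, which Gram–Schmidt orthogonalization also provides. The real roots of a polynomial of degree at most four are available in a bounded number of steps through the formulas of Cardano and Ferrari.*

**Theorem 1** *Let $n\ge4$, and let $K\subset\mathbf R^n$ be a proper cone whose boundary is of class $C^2$ away from the origin. If $K$ has a finite algorithm for some $m$ with $2\le m\le n-2$, then $K$ is the image of $\mathcal Q$ under an invertible linear map.*

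To treat arbitrary cones we use the complementarity set

$$\mathcal M=\{(x,z)\in K\times K^*:x^Tz=0\}.$$

Let $X\subset\mathbf C^n$ be an irreducible algebraic cone. Its *conormal variety* $N(X)$ is the closure of the set of pairs $(x,z)$ such that $x$ is a smooth point of $X$ and $z$ annihilates the tangent space $T_xX$. It is irreducible of dimension $n$. Its projection to $z$ is the dual variety $X^*$, and exchanging $x$ and $z$ turns $N(X)$ into $N(X^*)$.

Adapting a term from convex algebraic geometry [14], we call $X$ a *patch* of $K$ if $N(X)$ contains a nonempty open subset of $\mathcal M$. Then $X^*$ is a patch of $K^*$. For example, the patches of $\mathbf R^n_+$ are the coordinate subspaces. For $n\geq 3$, those of $\mathcal Q$ are $\{0\}$, $\mathbf C^n$ and $\{x_0^2=\bar x^T\bar x\}$.

The *class* of a projective curve is the number of its tangent hyperplanes in a general pencil. Suppose that $X=X_0\times\mathbf C^j\times\{0\}$ after a complex linear change of coordinates. We call $X$ a *quadric* if $X_0$ is an irreducible quadratic hypersurface. We call $X$ *exceptional* if $X_0$ is one of the following:

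(i) the cone in $\mathbf C^3$ over an irreducible plane curve whose degree and class both lie in $\{3,4\}$;

(ii) the cone in $\mathbf C^4$ over the twisted cubic, that is, the binary cubics with a triple root;

(iii) the dual of (ii), that is, the quartic hypersurface of binary cubics with a multiple root.

**Theorem 2** *Let $K$ be any proper cone.*

*(a) If $K$ has a finite algorithm for every $m$, then every patch is linear, a quadric or exceptional, and the conormal varieties of the patches cover a dense open subset of $\mathcal M$.*

*(b) $K$ has a bounded algorithm for every $m$ if and only if $K$ is semialgebraic and every patch is linear, a quadric or exceptional. In that case the algorithms can also return an optimal $(x,y,z)$.*

*(c) The algorithms in (b) can be restricted to arithmetic, sign tests and square roots if and only if, in addition, no patch is exceptional.*

### 2.1 The optimality conditions

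We use the following standard facts. On $\Omega_m$ there is no duality gap and $v$ is continuous. The set of optimal triples is nonempty and locally bounded, and it has a closed graph. A triple $(x,y,z)$ is optimal for $\omega$ exactly when $(x,z)\in\mathcal M$ and $\omega$ equals

$$\Psi_m(A,y,x,z)=(A,\;Ax,\;A^Ty+z).$$

Conversely, an open set of instances of this form with $\operatorname{rank}A=m$ lies in $\Omega_m$. Indeed, $b$ is then interior to $AK$, and $c$ is interior to $K^*+\operatorname{range}A^T$.

Let $\Pi$ be the Euclidean projection onto $K$. By Moreau's decomposition, $(x,z)\mapsto x-z$ is a homeomorphism from $\mathcal M$ to $\mathbf R^n$, with inverse $w\mapsto(\Pi(w),\Pi(w)-w)$.

Throughout, "general" means outside a proper algebraic subset.

**Lemma 1** *Let $O\subset N(X)$ be a nonempty open subset of $\mathcal M$. Then $O$ is Zariski dense in $N(X)$, so $X$ is defined over $\mathbf R$. If a point of $O$ is smooth on $N(X)$, then $O$ contains all nearby real points of $N(X)$.*

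**Proof:** A proper subvariety of $N(X)$ has dimension less than $n$, so its image under $x-z$ contains no open subset of $\mathbf R^n$. Near a smooth real point, the real points of $N(X)$ form an $n$-manifold. The $n$-manifold $O$ is open in it by invariance of domain. ■

## 3 Closed forms are algebraic

A germ of an analytic function is *Liouvillian* if it lies at the top of a tower $F_0\subset\dots\subset F_r$ of fields of meromorphic germs of the following form. The field $F_0$ consists of the complex rational functions, $F_i=F_{i-1}(\theta_i)$, and one of the two conditions

$$\partial\theta_i\in F_{i-1}\ \text{ for all }\partial,\qquad\quad \partial\theta_i/\theta_i\in F_{i-1}\ \text{ for all }\partial\tag{2}$$

holds, where $\partial$ ranges over the partial derivatives. Each $F_i$ is closed under differentiation. Logarithms and arctangents are adjoined by steps of the first kind. Radicals and exponentials, and hence sines and cosines, are adjoined by steps of the second kind.

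Call a set *thin* if it is covered by countably many compact subsets of smooth hypersurfaces. The complement of a thin set is dense.

**Lemma 2** *If $K$ has a finite algorithm for $m$, then $v$ is analytic and Liouvillian near every $\omega\in\Omega_m$ outside a thin set.*

**Proof:** Follow the computation on input $\omega$. Suppose that, up to some step, all inputs in a ball containing $\omega$ follow the same path, and that all computed quantities are analytic on the ball and Liouvillian at $\omega$. We take the ball to have rational center and radius.

These properties persist through the next step on a smaller ball, with one exception. The step may test the sign, or take a root, of a quantity $f\not\equiv0$ with $f(\omega)=0$. Only countably many functions $f$ arise in this way, since there are countably many nodes and balls. Every zero of such an $f$ lies on one of the smooth hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. ■

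The next lemma is the main tool of this section. It says that if the step length from a variable point, in a variable direction, to a fixed hypersurface has a closed form, then it is algebraic. The proof starts from Liouville's device of varying the last transcendental in a formula [15].

**Lemma 3** *Let $w:\mathbf C^k\to\mathbf C^N$ be a polynomial map whose image spans $\mathbf C^N$. Let $t(p,u)$ be a Liouvillian germ on $\mathbf C^N\times\mathbf C^k$ such that the Jacobian of*

$$q(p,u)=p+t(p,u)\,w(u)$$

*has rank less than $N$ everywhere. Then $t$ is algebraic.*

**Proof:** Take a tower containing $t$, and let $i$ be the least index such that $t$ is algebraic over $F_i$. Suppose $i\ge1$, and put $F=F_{i-1}$ and $\theta=\theta_i$. Both $t$ and $\theta$ are transcendental over $F$.

The relations between $\theta$ and $t$ over $F$ are therefore the multiples of one irreducible polynomial $P\in F[\Theta,T]$, which involves both variables. In particular, $P_\Theta(\theta,t)$ and $P_T(\theta,t)$ are nonzero germs. Move the base point $(p_0,u_0)$ slightly, so that all the germs in use are holomorphic there and $\theta P_\Theta P_T\ne0$ there.

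Put $\theta_s=\theta+s$ in the first case of (2), and $\theta_s=(1+s)\theta$ in the second. For small $s$, the implicit function theorem gives a holomorphic $t_s(p,u)$ with

$$P(\theta_s,t_s)=0,\qquad t_0=t,\qquad \partial t_s/\partial s\ne0.\tag{3}$$

Let $q_s=p+t_sw(u)$. The function $\theta_s$ satisfies the same differential equations (2) as $\theta$. Differentiating (3) therefore shows that each $N\times N$ minor of the Jacobian of $q_s$ in $(p,u)$ equals

$$G(\theta_s,t_s)\big/P_T(\theta_s,t_s)^N$$

for some $G\in F[\Theta,T]$ that does not depend on $s$. By hypothesis $G(\theta,t)=0$, so $P$ divides $G$. Thus every $q_s$ has rank less than $N$.

Let $g=\nabla_pt_s$. The Jacobian of $q_s$ in $p$ is $I+wg^T$. It is singular, so $g^Tw=-1$ and its range is the hyperplane $g^\perp$. This hyperplane must then be the range of the whole Jacobian in $(p,u)$. It does not contain $\partial q_s/\partial s=(\partial t_s/\partial s)w$. Hence $(p,u,s)\mapsto q_s(p,u)$ is a submersion, and $s$ is constant along its fibers. So there is a holomorphic function $\sigma$ near $q(p_0,u_0)$ with

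$$\sigma\big(p+t_s(p,u)\,w(u)\big)=s.\tag{4}$$

Fix $(p,u)$. Then (3) is a nontrivial polynomial relation, with constant coefficients, between $s$ and $\tau=t_s(p,u)$. By (4), $\tau\mapsto\sigma(p+\tau w(u))$ is algebraic.

Choose $u_1,\dots,u_N$ very close to $u_0$ such that the $w(u_j)$ form a basis. The preceding observation applies to the line in each direction $w(u_j)$ through each point near $q(p_0,u_0)$. In the coordinates of this basis, $\sigma$ is thus algebraic in each variable when the others are fixed. A holomorphic function on a polydisc with this property is algebraic [4, Chapter IX].

Let $\sum_ja_j\sigma^j=0$ be a relation of least degree with polynomial coefficients. Since $\sigma\not\equiv0$, we have $a_0\ne0$. Setting $s=0$ in (4) gives $a_0(p+tw(u))=0$. Therefore $t$ is algebraic over $F_0$, contrary to the choice of $i$. ■

**Lemma 4** *Suppose $v$ is analytic and Liouvillian near $\omega\in\Omega_m$. Then $v$ is algebraic near $\omega$. The optimal pair $(x,z)$ of $\omega$ is unique, and some neighborhood of it in $\mathcal M$ lies in $N(X)$ for a patch $X$.*

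**Proof:** Work in a small ball $U$ around $\omega$. An optimal triple for $(A,b,c)$ satisfies $v(A,b,c')\le c'^Tx$ and $v(A,b',c)\ge b'^Ty$, with equality at $c'=c$ and $b'=b$. Hence $x=\nabla_cv$ and $y=\nabla_bv$, so the optimal triple is unique and analytic on $U$.

The quantity $z(\omega')^Tx(\omega'')$ is nonnegative and vanishes at $\omega''=\omega'$. It follows that $z^Tdx=0$. Differentiating $v=c^Tx$ and $Ax=b$ now gives

$$dv=x^Tdc+y^Tdb-y^T(dA)x.\tag{5}$$

If $v\equiv0$, it is algebraic. Otherwise, work where $v\ne0$, and put

$$t=-1/v,\qquad q=A+t\,bc^T.$$

Since $y^Tb=c^Tx=v$ and $dt=dv/v^2$, equation (5) yields

$$y^T(dq)x=y^T(dA)x+dv-y^Tdb-x^Tdc=0.$$

(For algebraic cones this is the rank one condition on coisotropic hypersurfaces [10].) As $x$ and $y$ are nonzero, $q$ has rank less than $mn$. The matrices $bc^T$ span $\mathbf C^{m\times n}$. Lemma 3, with $p=A$ and $u=(b,c)$, shows that $v$ is algebraic. Its derivatives $x$ and $y$ are then algebraic too.

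Let $O$ be the set of optimal pairs of instances in $U$. It is the projection to $\mathcal M$ of the open subset $\Psi_m^{-1}(U)$ of $\mathbf R^{m\times n}\times\mathbf R^m\times\mathcal M$, so it is open. Let $X$ be the Zariski closure of $x(U)$. It is irreducible because $x$ is analytic on a ball, and it is a cone because $x$ is homogeneous in $b$.

Since $x$ is algebraic, on a dense subset of $U$ the point $x$ is smooth on $X$ and the range of $dx$ spans $T_xX$. The identity $z^Tdx=0$ then gives $O\subset N(X)$. ■

**Lemma 5** *If $K$ has a finite algorithm for every $m$, then the conormal varieties of its patches cover a dense open subset of $\mathcal M$.*

**Proof:** Let $O\subset\mathcal M$ be open and nonempty. The map $\Pi$ is Lipschitz, and it is the gradient of $\frac12\|\Pi(w)\|^2$. So there is $(x,z)\in O$ such that $\Pi$ has a symmetric derivative $J$ at $w=x-z$. Let the rows of $A$ be a basis of $\operatorname{range}J$, and put $b=Ax$ and $c=z$.

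The pair $(x,z)$ is optimal for this instance. Let $(x+\xi,z+\zeta)$ also be optimal, so that $\xi\in\ker J$ and $\zeta\in\operatorname{range}J$. The optimal set is convex, so $\Pi(w+\epsilon(\xi-\zeta))=x+\epsilon\xi$ for $0\le\epsilon\le1$. Thus $J(\xi-\zeta)=\xi$, which forces $\xi=0$ and then $\zeta=0$.

This uniqueness implies strict feasibility. If the primal were not strictly feasible, separation would give $\eta\ne0$ with $A^T\eta\in K^*$ and $b^T\eta=0$, and $(x,z+A^T\eta)$ would be optimal. If the dual were not, it would give $0\ne\xi\in K\cap\ker A$ with $c^T\xi=0$, and $(x+\xi,z)$ would be optimal.

All nearby instances therefore have their optimal pairs in $O$. Apply Lemmas 2 and 4 to one of them outside the thin set. ■

**Lemma 6** *If $K$ has a bounded algorithm for $m=1$, then $K$ is semialgebraic.*

**Proof:** The tree may be taken finite, so the function it computes is definable in the structure $\mathbf R_{\mathrm{an},\exp}$. By analytic cell decomposition [6], there are finitely many connected open sets, with dense union, on each of which this function is analytic or undefined.

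On each of these sets that meets $\Omega_1$, the function is algebraic by Lemmas 2 and 4 and analytic continuation. Multiplying the relations and using continuity, we get a nonzero polynomial $P$ with $P(\omega,v(\omega))=0$ on $\Omega_1$.

Fix $A=a^T$ with $a\in\operatorname{int}K^*$, and fix $b>0$, such that the resulting polynomial $P(c,T)$ is nonzero. Every $c$ gives an instance in $\Omega_1$. For $c\in\partial K^*$, the optimal value at $c+sa$ is $sb$. So the nonzero polynomial $P(c+sa,sb)$ vanishes on $\partial K^*\times\mathbf R$, and $\partial K^*$ lies in an algebraic hypersurface.

Thus $K^*$ is the closure of a union of components of the complement of that hypersurface. It follows that $K^*$ and $K$ are semialgebraic. ■

## 4 Classification of the patches

Let $X$ be a nonlinear irreducible cone, and put $e=\dim X$ and $e^*=\dim X^*$. For $1\le m\le e$, let $L$ be a general subspace of codimension $m-1$, and let $Y=\mathbf P(X\cap L)$. Let $Y^\vee\subset\mathbf P(L^*)$ be the dual variety of $Y$. When $m=e$, the set $Y$ is finite and $Y^\vee$ is a union of hyperplanes.

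Define $\delta_m(X)$ to be the degree of $Y^\vee$ if it is a hypersurface. Put $\delta_m(X)=0$ otherwise, and for all other $m$. These are the polar degrees of $X$, and they have the following known properties.

(P1) $\delta_m(X)>0$ exactly when $n-e^*\le m\le e$, and $\delta_m(X)=\delta_{n-m}(X^*)$.

(P2) $\delta_e$ and $\delta_{e-1}$ are the degree and the class of a general curve section of $\mathbf P(X)$.

(P3) $\delta_m^2\ge\delta_{m-1}\delta_{m+1}$.

For (P1) and (P2) see [10, Section 4]. Property (P3) is the Khovanskii–Teissier inequality [11, Section 1.6], applied to the two hyperplane classes on the projective conormal variety.

The polar degrees of a quadric are at most $2$. An exceptional $X$ has $e+e^*=n+1$, so it has exactly two nonzero polar degrees. These are $\deg X$ and $\deg X^*$, and both lie in $\{3,4\}$.

Put $W=\mathbf C^{m\times n}\times\mathbf C^m\times N(X)$. It has the same dimension as the space of instances. The count in the next lemma is the one made in [13] for the semidefinite cone. We give the proof in Appendix A.1.

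**Lemma 7** *For a general complex instance $\omega$, the objective $c^Tx$ takes exactly $\delta_m(X)$ values on $W\cap\Psi_m^{-1}(\omega)$. They are the roots of a polynomial $P_X\in\mathbf C(\omega)[T]$ whose Galois group is the full symmetric group.*

**Lemma 8** *If $K$ has a finite algorithm for $m$, then $\delta_m(X)\le4$ for every nonlinear patch $X$. If the algorithm uses only arithmetic, sign tests and square roots, then $\delta_m(X)\le2$.*

**Proof:** Suppose $\delta=\delta_m(X)>0$. Then $\Psi_m$ is dominant on $W$, so it is a local isomorphism at a general point. By Lemma 1, we can choose this point to be real, with $(x,z)\in\mathcal M$ at all nearby real points of $W$. We obtain an open subset of $\Omega_m$ on which $v$ is a root of $P_X$. By Lemma 2, this root lies in a tower satisfying (2).

The rest of the argument is classical [9]. Suppose $\theta_i$ is algebraic over $F_{i-1}$, with minimal polynomial $T^k+a_1T^{k-1}+\dots+a_k$. Differentiating this relation shows that $k\theta_i+a_1$ is constant in the first case of (2), and that $\theta_i^k/a_k$ is constant in the second. Each step of the tower is therefore purely transcendental or cyclic.

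Consequently, the Galois group of $P_X$ over $F_i$ contains the commutator subgroup of its group over $F_{i-1}$. If $\delta\ge5$, the alternating group survives to the top of the tower. This is impossible, because the top field contains a root. If only square roots are used, the Galois group over $F_0$ is a $2$-group, so $\delta\le2$. ■

We need two facts from projective geometry, which are proved in Appendices A.2 and A.3.

**Lemma 9** *An irreducible curve of degree $3$ or $4$ and class at most $4$ is rational. It is either a plane curve or a twisted cubic.*

**Lemma 10** *Let $V$ be an irreducible projective variety of dimension at least $2$ whose general curve section is as in Lemma 9. Then $V$ is a birational linear projection of a rational normal scroll of the same degree.*

Convexity now eliminates all but the developable scrolls.

**Lemma 11** *Let $X$ be a nonlinear patch of a proper cone, with $\delta_e(X)\le4$ and $\delta_{e-1}(X)\le4$. Then $X$ is a quadric or is exceptional.*

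**Proof:** Let $\Gamma$ be a general curve section, of degree $d=\delta_e$ and class $a=\delta_{e-1}$. If $d=2$, then $X$ is a quadric. So let $d\in\{3,4\}$. If $e=2$, Lemma 9 shows that $X$ is of type (i) or (ii), since a plane curve of class $2$ is a conic. So let $e\ge3$.

By Lemma 10, $X$ is swept out by a one-parameter family of subspaces of dimension $e-1$, the *rulings*. The ruling $R_x$ through a general point $x$ is the only subspace of that dimension in $X$ through $x$. Otherwise a general surface section would contain two lines through a general point, and the only such surfaces are planes and quadrics. Since $X$ is defined over $\mathbf R$, it follows that $R_x$ is real when $x$ is real.

Take $O$ as in Lemma 1 and a general $(x,z)\in O$. By that lemma, all real points of $X$ near $x$ lie in $K$. Likewise, all real $z'$ near $z$ that annihilate $T_xX$ lie in $K^*$.

Let $x'\in R_x$ be real and near $x$. Since $R_x\subset T_xX$, we have $z'^Tx'=0$. So $x'$ locally minimizes $z'$ over the real points of $X$, and $z'$ annihilates $T_{x'}X$. The vectors $z'$ span the annihilator of $T_xX$, whence $T_{x'}X=T_xX$. By Zariski density, the tangent space of $X$ is constant along a general ruling. Lemma 9 leaves two cases.

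(a) *$\Gamma$ is a twisted cubic.* Then $X$ has degree $3$ and codimension $2$ in its span, so the projection in Lemma 10 is a linear isomorphism. Thus $X$ is parametrized by $\sum_is_i\gamma_i(t)$, where the $\gamma_i$ are rational normal curves in independent subspaces and their degrees sum to $3$. The tangent space is spanned by the ruling and $\sum_is_i\gamma_i'(t)$. It is independent of $s$ only if just one $\gamma_i$ is nonconstant. Hence $X$ is of type (ii).

(b) *$\Gamma$ is a plane curve.* Then $X$ is a hypersurface in its span, and its tangent hyperplanes there form a curve $\Gamma'$. By (P1) and (P2), applied within the span, $\Gamma'$ has degree $a$ and class $d$. Since $d\ge3$, it is neither a line nor a conic. By Lemma 9, $\Gamma'$ is a plane curve or a twisted cubic. By biduality, $X$ is of type (i) or (iii), respectively. ■

## 5 Computing an optimal solution

The polynomials $P_X$ describe only general instances. We reach the other instances by a limit along one fixed direction. A similar perturbation is used in [12] to bound algebraic degrees.

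**Lemma 12** *Let $K$ be semialgebraic, let $D\geq 1$, and suppose that $\delta_m(X)\le D$ for every nonlinear patch $X$. Then an optimal triple can be computed for every $\omega\in\Omega_m$ in a bounded number of steps, using arithmetic, sign tests and real roots of polynomials of degree at most $D$.*

**Proof:** Partition $\mathcal M$ into finitely many connected semialgebraic analytic manifolds. Those of dimension $n$ are open in $\mathcal M$, and their union is dense. On each of them $z^Tdx=0$. The last part of the proof of Lemma 4 therefore gives

$$\mathcal M\subset N(X_1)\cup\dots\cup N(X_r)\tag{6}$$

for finitely many patches $X_j$.

For a general instance, a linear $X_j$ contributes at most one objective value, since its optimality conditions form a square linear system. Each other $X_j$ contributes the roots of $P_{X_j}$.

The function $v$ is semialgebraic. It is thus analytic on finitely many connected open semialgebraic sets whose union is dense in $\Omega_m$. On each of them it has degree at most $D$ over $\mathbf R(\omega)$. The coordinates of $x=\nabla_cv$ and $y=\nabla_bv$ lie in $\mathbf R(\omega)(v)$, so they also have degree at most $D$.

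Consequently, there are a nonzero polynomial $g(\omega)$ and a finite family of nonzero polynomials $P(\omega,T)$, of degree at most $D$ in $T$, with the following property. If $\omega\in\Omega_m$ and $g(\omega)\ne0$, then every coordinate of the optimal $(x,y)$ is a root of some $P(\omega,\cdot)$. We may assume that the leading coefficient of each $P$ divides $g$.

Fix a direction $\bar\omega$ at which the homogeneous part of $g$ of top degree is nonzero. For *every* $\omega$, the polynomial $\epsilon\mapsto g(\omega+\epsilon\bar\omega)$ is then nonzero. Hence each member of the family has an expansion

$$P(\omega+\epsilon\bar\omega,T)=\epsilon^k\widetilde P(T)+O(\epsilon^{k+1}),\qquad\widetilde P\ne0,\quad\deg\widetilde P\le D.$$

As $\epsilon\downarrow0$, the optimal solutions of $\omega+\epsilon\bar\omega$ have a limit point, which is optimal for $\omega$. Each of its coordinates is a root of some $\widetilde P$.

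The algorithm computes the polynomials $\widetilde P$ and their real roots. It then tries every vector $(x,y)$ with coordinates among these roots, until one satisfies the optimality conditions. Each trial takes a bounded number of arithmetic operations and sign tests, because $K$ and $K^*$ are semialgebraic. ■

**Proof of Theorem 2:** Part (a) follows from Lemmas 5, 8 and 11. Necessity in (b) follows from (a) and Lemma 6, and sufficiency is Lemma 12 with $D=4$. In (c), necessity follows from the second statement of Lemma 8, and sufficiency is Lemma 12 with $D=2$. ■

We make no claim that this algorithm is efficient.

## 6 Cones with a smooth boundary

A single value of $m$ already determines the patches that are sufficiently curved.

**Lemma 13** *Suppose $K$ has a finite algorithm for $m$. Then every patch with $n-e^*<m<e$ is a quadric.*

**Proof:** Such a patch $X$ is nonlinear and has at least three nonzero polar degrees. So neither $X$ nor $X^*$ is exceptional. By Lemma 8, $\delta_m\le4$. By (P1) and (P3), either $\delta_j\le4$ for all $j\ge m$, or $\delta_j\le4$ for all $j\le m$.

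In the first case Lemma 11 applies to $X$. In the second it applies to the patch $X^*$ of $K^*$, and the dual of a quadric is a quadric. ■

A finite algorithm may have infinitely many branches, so we must still exclude a boundary assembled from infinitely many quadrics. A *Lorentz quadric* is the real zero set of a quadratic form of signature $(1,n-1)$. It contains no two-dimensional subspace.

**Lemma 14** *Let $n\ge4$. Two Lorentz quadrics that have the same tangent hyperplane and second fundamental form at two linearly independent points $x$ and $x'$ are equal.*

**Proof:** Let $q_1,q_2$ be the quadratic forms, and let $\ell,\ell'$ be the differentials of $q_1$ at $x,x'$. Choose $\lambda$ with $\nabla q_2(x)=\lambda\nabla q_1(x)$. The second fundamental forms agree, so $q_2-\lambda q_1$ vanishes on $\ker\ell$. Hence $q_2-\lambda q_1=\ell\mu$ for a linear form $\mu$, and differentiation at $x$ gives $\mu(x)=0$. Similarly, $q_2-\lambda'q_1=\ell'\mu'$.

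The form $(\lambda'-\lambda)q_1$ vanishes on $\ker\ell\cap\ker\ell'$, which has dimension $n-2\ge2$. Thus $\lambda=\lambda'$ and $\ell\mu=\ell'\mu'$. If this product is nonzero, then $\mu$ is a nonzero multiple of $\ell'$, so $\ell'(x)=0$. But then $q_1$ vanishes on the span of $x$ and $x'$, which is impossible. ■

Call a nonzero $x\in\partial K$ *curved* if $\partial K$ is $C^2$ near $x$ and its second fundamental form at $x$ has rank $n-2$. This form is semidefinite, and its kernel is then spanned by $x$. The curved points form an open subset $S$ of $\partial K$.

**Lemma 15** *Suppose $K$ has a finite algorithm for some $m$ with $2\le m\le n-2$. Then each component of $S$ lies on a Lorentz quadric.*

**Proof:** Let $\nu(x)$ be the inner unit normal. For $x\in S$ and $\lambda>0$, define

$$\Phi(A,y,\lambda,x)=\Psi_m(A,y,x,\lambda\nu(x)).$$

We first check that $\Phi$ is a local $C^1$ diffeomorphism wherever $Ax\ne0$ and $A(T_xS)=\mathbf R^m$. Its source and target have equal dimension. A vector in the kernel of its derivative satisfies

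$$\dot A=0,\qquad A\dot x=0,\qquad A^T\dot y+\dot\lambda\,\nu+\lambda\,D\nu\,\dot x=0.$$

Multiplying by $\dot x^T$ gives $\dot x^TD\nu\,\dot x=0$. So $\dot x$ is a multiple of $x$, and hence $\dot x=0$. Then $\dot y^TA$ vanishes on $T_xS$, which gives $\dot y=0$ and $\dot\lambda=0$.

Call $x\in S$ *good* if some neighborhood of $x$ in $S$ lies on a Lorentz quadric. A connected set of good points lies on a single quadric, since quadrics that share an open piece are equal. It therefore suffices to prove that all points of $S$ are good.

Suppose that $\Phi$ is a local diffeomorphism at $(A,y,\lambda,x)$. The image instance then lies in $\Omega_m$. If it is outside the thin set of Lemma 2, Lemma 4 gives a patch $X$ such that $N(X)$ contains all nearby pairs $(x',\lambda'\nu(x'))$. Both $x'$ and $\lambda'\nu(x')$ sweep out hypersurfaces, so $e=e^*=n-1$. By Lemma 13, $X$ is a quadric. Its second fundamental form is semidefinite of rank $n-2$ on an open piece, so it is a Lorentz quadric. Thus $x$ is good.

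Now suppose that the closed subset $B\subset S$ of points that are not good is nonempty. Choose an open set $U$ of triples $(A,y,\lambda)$, and an open $V\subset S$ meeting $B$, such that $\Phi$ is a diffeomorphism on $U\times V$. By the previous paragraph, $\Phi$ maps $U\times(B\cap V)$ into the thin set.

Apply Baire's theorem to the locally compact space $U\times(B\cap V)$. After shrinking $U$ and $V$, with $V$ still meeting $B$, this space lies in a single $C^1$ hypersurface $H$ of $U\times V$. Fix $x\in B\cap V$. Since $H$ contains $U\times\{x\}$, it is transversal there to each slice $\{u\}\times V$. So, near $x$, the set $B$ lies in a $C^1$ hypersurface $\Sigma$ of $S$.

Each of the two sides of $\Sigma$ near $x$ consists of good points, and so lies on one Lorentz quadric. By continuity, both quadrics have the tangent hyperplane and second fundamental form of $S$ along $\Sigma$. Since $\dim\Sigma=n-2\ge2$, Lemma 14 shows that they are equal. Hence $x$ is good, a contradiction. ■

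**Proof of Theorem 1:** Curved points exist: take the point of a compact base of $K$ that is farthest from a given point of that base. By Lemma 15, a component $S_0$ of $S$ lies on a Lorentz quadric.

The second fundamental form of this quadric has rank $n-2$ at every nonzero point. By continuity, every nonzero limit point of $S_0$ is curved. So $S_0$ is open and closed in the connected set $\partial K\setminus\{0\}$, and equals it. This hypersurface is then open and closed in one nappe of the quadric, so $K$ is the convex hull of that nappe and the origin. ■

## 7 Examples

We first return to the setting of [8].

**Corollary 1** *If $K$ has a bounded algorithm for every $m$, then so does $K\times\mathbf R^l_+$. If $K_1$ and $K_2$ are nonpolyhedral semialgebraic proper cones, then for some $m$ the cone $K_1\times K_2$ has no finite algorithm.*

**Proof:** By (6), the patches of a product of semialgebraic cones are the products of their patches. The list in Theorem 2 is closed under products with subspaces, which proves the first claim.

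Each $K_i$ has a nonlinear patch $X_i$, since otherwise its boundary would lie in finitely many hyperplanes. The product $X_1\times X_2$ has degree at least $4$ and codimension at least $2$ in its span. No variety in the list has both properties. ■

The theorems also settle the other standard cones.

(i) *Power cones.* Consider $\{x_1^\alpha x_2^{1-\alpha}\ge|x_3|,\ x_1,x_2\ge0\}$ with $0<\alpha<1$. If $\alpha=i/k$ in lowest terms, the nonlinear patches are the curves $x_1^ix_2^{k-i}=(\pm x_3)^k$, of degree and class $k$. If $\alpha$ is irrational, no open piece of the boundary is algebraic. So bounded algorithms exist for all $m$ when
$$\alpha\in\{\tfrac14,\tfrac13,\tfrac12,\tfrac23,\tfrac34\}.$$
For every other $\alpha$, some $m$ has no finite algorithm.

(ii) *Exponential and semidefinite cones.* The exponential cone violates Theorem 2(a), because its curved boundary has no algebraic piece. So does the semidefinite cone of order $k\ge3$, because a general plane section of the determinant hypersurface has class $k(k-1)\geq6$.

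(iii) *Nonnegative cubics.* Let $K\subset\mathbf R^4$ consist of the cubic polynomials that are nonnegative on $[0,\infty)$. If $(x,z)\in\mathcal M$ and $x\neq0$, then $z$ is a combination of evaluations at zeros of $x$ in $[0,\infty]$, where evaluation at $\infty$ means the leading coefficient. An interior zero is double, and it can be accompanied by at most one of $0$ and $\infty$. The nonlinear patches are therefore two quadrics and the exceptional quartic hypersurface. This cone has bounded algorithms for all $m$, but square roots do not suffice.

Finally, three examples show that the restrictions in Theorem 1 are needed.

(iv) *The dimension.* The limaçon $r=1+\frac14\cos\varphi$ is an analytic convex curve of positive curvature. It is a quartic with one node and two cusps, so its class is $12-2-6=4$. The cone over it in $\mathbf R^3$ has a bounded algorithm for every $m$.

(v) *The range of $m$.* For $n\ge4$, the cone $\{x_0\ge(\|\bar x\|_2^4+\|\bar x\|_4^4)^{1/4}\}$ has an analytic boundary on which every nonzero point is curved, and so does its dual. Neither is a linear image of $\mathcal Q$. For $m=n-1$, problem (1) over this cone reduces to a quartic equation on a line. The same holds for the dual cone when $m=1$.

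(vi) *The smoothness.* Join two half-ellipsoids of different heights along a common equator. The cone over the resulting body has a $C^1$ boundary, and its nonlinear patches are two quadrics. Square roots suffice for every $m$.

## A Proofs

### A.1 Proof of Lemma 7

If $m=0$ or $m>e$, then $\Psi_m$ is not dominant on $W$, and there are no values. So let $1\le m\le e$. An instance determines the subspace $L=\{x:Ax\in\mathbf Cb\}$, and the linear form $\tau$ on $L$ with $Ax=\tau(x)b$. For a general instance, $L$, $\tau$ and $c|_L$ are general. We claim that the values of $c^Tx$ are the numbers $T$ with

$$c|_L-T\tau\in Y^\vee.\tag{7}$$

Outside a proper subvariety of $W$, the point $x$ is smooth on $X$ and $A(T_xX)=\mathbf C^m$. By dimension, a general fiber of $\Psi_m$ avoids this subvariety. At a point of such a fiber, $L$ is transversal to $X$. Moreover, $z|_L=c|_L-(b^Ty)\tau$, and $b^Ty=c^Tx$ because $z^Tx=0$. So (7) holds with $T=c^Tx$.

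Conversely, a general pencil meets $Y^\vee$ in $\delta_m$ distinct points. Each is a hyperplane tangent to $Y$ at a point $x$ where $X$ is smooth, $L$ is transversal and $\tau(x)\ne0$. Scale $x$ so that $Ax=b$. Then $c$ vanishes on $T_xX\cap\ker A$, so $c=A^Ty+z$ for some $z$ that annihilates $T_xX$. This gives a point of the fiber with $c^Tx=T$, and proves the claim.

The Galois group of $P_X$ is the monodromy group of its roots. We use the uniform position theorem: the intersection points of an irreducible projective variety with a general linear space of complementary dimension have full symmetric monodromy. See [2, Chapter III] for curves; the general case follows by taking a curve section.

If $m=e$, the values are $c^Tx/\tau(x)$ for $x\in Y$, and we apply the theorem to $\mathbf P(X)$.

If $m<e$ and $\delta_m>0$, then $Y$ is irreducible by Bertini's theorem, and so is $Y^\vee$. Replacing $A$ by $A+bh^T$ keeps $L$ fixed and adds $h|_L$ to $\tau$. By varying $h$ and $c$, we can therefore move the pencil in (7) freely. The theorem applied to $Y^\vee$ gives all permutations of the values. ■

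### A.2 Proof of Lemma 9

Let the curve have degree $d$, class $a$, geometric genus $g$ and arithmetic genus $p_a$. Let $\kappa$ be the sum of $\mu-1$ over all branches, where $\mu$ is the multiplicity of the branch. The Riemann–Hurwitz formula for a general pencil gives

$$a=2d-2+2g-\kappa.\tag{8}$$

Each branch contributes at least $\mu-1$ to $p_a-g$. Therefore $a\ge2d-2+3g-p_a$.

A nonplanar cubic is a twisted cubic. A nonplanar quartic has $p_a\le1$ by Castelnuovo's bound, so $a\ge5$. A plane cubic has $p_a=1$ and a plane quartic has $p_a=3$. In both planar cases $a\ge3+3g$, so $g=0$. ■

### A.3 Proof of Lemma 10

We begin with the classical argument for varieties with rational curve sections. Let $k=\dim V$ and $d=\deg V$. Let $Z_k\to V$ be a resolution of singularities, and let $H$ be the pullback of the hyperplane class. General hyperplane sections give smooth irreducible varieties $Z_k\supset\dots\supset Z_1\cong\mathbf P^1$.

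The class $H$ is nef and big on each $Z_j$. The Kawamata–Viehweg theorem [11, Section 4.3] therefore gives $H^1(Z_j,-H)=0$ for $j\ge2$. So $H^1(\mathcal O_{Z_j})$ injects into $H^1(\mathcal O_{Z_{j-1}})$, and all these groups vanish. It follows that $h^0(Z_j,H)=1+h^0(Z_{j-1},H)$, and hence $h^0(Z_k,H)=d+k$.

The complete linear system thus maps $Z_k$ birationally onto a nondegenerate variety $\widetilde V\subset\mathbf P^{d+k-1}$ of degree $d$. The variety $V$ is a birational projection of $\widetilde V$ from a center disjoint from $\widetilde V$.

A nondegenerate variety whose degree exceeds its codimension by one is a linear space, a quadric, a rational normal scroll (cones included), or a possibly trivial cone over the Veronese surface [7]. It remains to exclude the last case.

In that case $d=4$. The general curve section of $V$ is a plane quartic by Lemma 9, and it has $\kappa\ge2$ by (8). A general surface section of $V$ is the birational image of a morphism $\phi:\mathbf P^2\to\mathbf P^3$ given by four quadratic forms. Since $\kappa>0$ for a general plane section, $\phi$ fails to be an immersion at infinitely many points.

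Let $\Lambda\subset\operatorname{Sym}^2\mathbf C^3$ be the two-dimensional annihilator of the four forms. It contains no nonzero square, because $\phi$ is a morphism. The map $\phi$ fails to be an immersion at $\xi$ exactly when $\xi\eta\in\Lambda$ for some $\eta\ne0$. So infinitely many members of the pencil $\mathbf P(\Lambda)$ are singular, and hence all are.

Let $\xi_1\eta_1$ and $\xi_2\eta_2$ span $\Lambda$. The four factors span $\mathbf C^3$, since otherwise $\Lambda$ would contain a square. We may assume that $\xi_1,\eta_1,\xi_2$ form a basis, and write $\eta_2=\alpha\xi_1+\beta\eta_1+\gamma\xi_2$. The determinant of $\xi_1\eta_1+s\,\xi_2\eta_2$ is a nonzero constant times $s^2\alpha\beta-s\gamma$. Thus $\gamma=\alpha\beta=0$.

After exchanging $\xi_1$ and $\eta_1$ if necessary, $\Lambda$ is spanned by $\xi_1\eta_1$ and $\xi_1\xi_2$. In the corresponding coordinates, $\phi=(u_1^2:u_2^2:u_2u_3:u_3^2)$. This map is invariant under $u_1\mapsto-u_1$, so it is not birational. This contradiction excludes the Veronese case. ■
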